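# Breakdown and Coefficient Growth in Single $(\ell,m)$ Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barth and Manteuffel showed that many matrices admit a single $(\ell,m)$ recursion for the conjugate gradient direction vectors, provided that it does not break down. We ask when such a recursion can be trusted for every starting vector, in exact arithmetic. Let $d(A)$ be the degree of the minimal polynomial of $A$, and consider the identities $A^\dagger q(A)=p(A)$ with $\deg p\le\ell$ and $\deg q\le m$. Let $\tau$ be the least value of $\|I-q(A)\|_B$ among them. For $d(A)\ge\ell+m+3$, we prove that the worst-case size of the normalized recursion coefficients is exactly $(1-\tau^2)^{-1/2}$. The case $m=0$ is the Faber–Manteuffel theorem. For $d(A)>8\max(\ell,m)\ge 8$, we prove that no starting vector of maximal grade causes a breakdown if and only if one of these identities has $q(A)+q(A)^\dagger$ positive semidefinite and nonzero. We apply both results to shifted unitary matrices and to low rank perturbations of Hermitian matrices.

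## 1 Introduction

### 1.1 Motivation

Let $A$ be an $N\times N$ complex matrix and $B$ a Hermitian positive definite matrix. A conjugate gradient method needs a $B$-orthonormal basis $v_0,v_1,\dots$ of the Krylov subspaces generated by $A$ and a starting vector $v$. Barth and Manteuffel [2] proposed to compute it by a single $(\ell,m)$ recursion,

$$\eta_i v_{i+1}=\sum_{j=i-m}^{i}\beta_{i,j}Av_j-\sum_{j=i-\ell}^{i}\sigma_{i,j}v_j. \tag{1}$$

For $m=0$ this is the recursion characterized by Faber and Manteuffel [8]; see also [7]. Allowing $m>0$ brings in the unitary and shifted unitary matrices of Gragg [9] and of Jagels and Reichel [11]. More generally, (1) has nonzero solutions if

$$A^\dagger q(A)=p(A),\qquad \deg p\le\ell,\quad \deg q\le m, \tag{2}$$

where $A^\dagger$ is the $B$-adjoint. The same is true if an identity of lower degree holds up to a term of sufficiently small rank [2, Theorem 4.2].

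A solution yields a new vector only if $\beta_{i,i}\ne0$. When no such solution exists, the recursion *breaks down*. Earlier work has concentrated on getting around this event. Barth and Manteuffel [3] replace (1) by several coupled recursions, and Beckermann, Mertens and Vandebril [4] use GMRES residual vectors. The Hessenberg matrices that carry a single recursion are described in [5], and Liesen [14] bounds the degrees in (2) from below. To our knowledge, it has not been asked for which matrices (1) itself works for every starting vector, or how large its coefficients can become.

We show that both answers depend on the location of the numerical range of $q(A)$. Normalize $\beta_{i,i}=1$, choose the shortest admissible vector $(\beta_{i,j})_j$ at each step, and let $\Gamma_{\ell,m}(A)$ be the supremum of its length over all steps and starting vectors. Let

$$\tau_{\ell,m}(A)=\min\{\|I-q(A)\|_B:\ (2)\text{ holds for some }p\}.$$

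The choice $q=0$ gives $\tau_{\ell,m}(A)\le1$. Theorem 3.1 states that

$$\Gamma_{\ell,m}(A)=\frac{1}{\sqrt{1-\tau_{\ell,m}(A)^2}}\qquad\text{if } d(A)\ge\ell+m+3. \tag{3}$$

Theorem 4.1 treats breakdown itself, for $d(A)>8\max(\ell,m)\ge8$. It shows that breakdown is absent for all starting vectors of maximal grade exactly when (2) holds with $q(A)+q(A)^\dagger$ positive semidefinite and nonzero.

Section 2 gives a dual description of a step of (1), and shows that breakdown is confined to a null set whenever nonzero solutions always exist. Section 3 proves (3), and Section 4 proves the breakdown criterion. Section 5 applies the results to the main examples of [2].

### 1.2 Notation

Replacing $A$ by $B^{1/2}AB^{-1/2}$, we assume from now on that $B=I$ and $A^\dagger=A^*$. Inner products are linear in the first argument.

| Symbol | Meaning |
|---|---|
| $\mathcal P_k$ | Polynomials of degree at most $k$; $\{0\}$ if $k<0$. |
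| $\mathcal K_i(v)=\mathcal K_i(v,A)$ | The Krylov subspace $\{f(A)v:f\in\mathcal P_{i-1}\}$. |
| $\mathcal K(v)$, $d(v)$ | The largest of these subspaces, and its dimension, the *grade* of $v$. |
| $P_i$ | The orthogonal projector onto $\mathcal K_i(v)$. |
| $\chi$, $d(A)$ | The minimal polynomial of $A$, and its degree. |
| $\Sigma(A)$ | The spectrum of $A$. |
| $M$ | $\max(\ell,m)$. |
| $\mathcal Q$ | The polynomials $q$ for which (2) holds with some $p$. |
| $\operatorname{rk}(\mathcal W,\mathcal L)$ | The rank of the inner product restricted to $\mathcal W\times\mathcal L$. |

Terms of (1) with negative indices are omitted. A vector is *cyclic* if $d(v)=N$, and $A$ is *nonderogatory* if $d(A)=N$. A nonderogatory matrix has finitely many invariant subspaces, and $\dim\ker f(A)\le\deg f$ for $f\neq 0$.

## 2 Breakdown in single recursions

### 2.1 A dual description

For a unitary matrix with Schur parameters $\gamma_i$, the recursion derived in [2, (13)] has $\beta_{i,i}=1$ and

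$$\beta_{i,i-1}=-\gamma_{i+1}(1-|\gamma_i|^2)^{1/2}/\gamma_i .$$

Thus a small $\gamma_i$ can produce a large coefficient. The following definition measures this effect in general. It counts only the steps that generate a new direction vector.

DEFINITION 2.1. *For $0\le i\le d(v)-2$, let $b_i(v)$ be the least Euclidean norm of a vector $(\beta_{i,j})_j$ with $\beta_{i,i}=1$ for which (1) can be satisfied. If there is none, then $b_i(v)=\infty$ and step $i$ breaks down. We put $\Gamma_{\ell,m}(A)=\sup_{v,i}b_i(v)$.*

These quantities depend only on the restriction of $A$ to $\mathcal K(v)$. Define

$$\mathcal S_i=\{A^*f(A)-h(A):\ f\in\mathcal P_{i-\ell-1},\ h\in\mathcal P_{i-m-1}\},$$

and let $t_i(v)\in[0,1]$ be the least constant for which

$$|\langle w,v_i\rangle|\le t_i(v)\,\|P_{i+1}w\|\qquad\text{for all }w\in\mathcal S_iv. \tag{4}$$

LEMMA 2.1. *We have $b_i(v)=(1-t_i(v)^2)^{-1/2}$. Step $i$ breaks down if and only if some $w\in\mathcal S_iv$ satisfies $w\perp\mathcal K_i(v)$ and $w\not\perp\mathcal K_{i+1}(v)$.*

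*Proof.* Put $u=\sum_j\beta_{i,j}v_j\in\mathcal K_{i+1}(v)$. The form of (1) requires precisely that $u\perp\mathcal K_{i-m}(v)$ and $Au\perp\mathcal K_{i-\ell}(v)$. Equivalently, $u\perp\mathcal W:=P_{i+1}\mathcal S_iv$. The shortest such $u$ with $\langle u,v_i\rangle=1$ has norm $1/\operatorname{dist}(v_i,\mathcal W)$, and $t_i(v)$ is the norm of the projection of $v_i$ onto $\mathcal W$. Breakdown means $v_i\in\mathcal W$. ∎

### 2.2 Almost every starting vector

LEMMA 2.2. *Let $\mathcal W$ be a subspace and $\rho=\max_u\operatorname{rk}(\mathcal W,\mathcal K(u))$. Then $\max_u\operatorname{rk}(\mathcal W,\mathcal K_k(u))=\min(k,\rho)$.*

*Proof.* It suffices to treat $k\le\rho$. Let $\mathcal V=\mathcal K(u)$ attain $\rho$. Identify $\bigwedge^k\mathbb C[z]$ with the alternating polynomials in $z_1,\dots,z_k$. Then $g\wedge zg\wedge\dots\wedge z^{k-1}g$ is the Vandermonde determinant times $g(z_1)\cdots g(z_k)$. These last products span the symmetric polynomials. Since $g\mapsto g(A)u$ maps onto $\mathcal V$, the vectors $x\wedge Ax\wedge\dots\wedge A^{k-1}x$ with $x\in\mathcal V$ span $\bigwedge^k\mathcal V$.

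Choose $k$ functionals $\langle\cdot,w\rangle$, $w\in\mathcal W$, that are independent on $\mathcal V$. Their exterior product is nonzero on one of these vectors. ∎

THEOREM 2.1. *Let $i\le d(A)-2$ and $\rho_i=\max_{u,v}\operatorname{rk}(\mathcal S_iv,\mathcal K(u))$.*

*1) If $\rho_i\le i$, then step $i$ breaks down only for $v$ in a set of measure zero.*

*2) If $\rho_i>i$, then for almost every $v$ step $i$ admits no nonzero vector $(\beta_{i,j})_j$ at all.*

*Proof.* Let the matrices $E_a$ span $\mathcal S_i$. A minor of $(\langle E_av,A^jv\rangle)_{a,\,j<k}$ is a polynomial in $v$ and $\bar v$. It vanishes identically if and only if the same minor of $(\langle E_av,A^ju\rangle)$ vanishes for all $u$ and $v$. By Lemma 2.2, therefore,

$$\operatorname{rk}(\mathcal S_iv,\mathcal K_k(v))=\min(k,\rho_i)\quad\text{for almost every }v.$$

In case 1) the ranks for $k=i$ and $k=i+1$ agree, which excludes breakdown. In case 2) no nonzero vector of $\mathcal K_{i+1}(v)$ is orthogonal to $\mathcal S_iv$. ∎

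REMARK 2.1. Hence breakdown is confined to a null set for every matrix in the class $\mathcal{CG}_B(\ell,m)$ of [2]. For matrices satisfying (2) this is stated in [2, Remark 4.1], with a reference to the technique of Joubert [12]. For the low rank perturbations it is conjectured in [2, Remark 4.2]. We include the proof because Section 4 needs it, and we claim no priority for this consequence.

## 3 Recursions with bounded coefficients

### 3.1 Bounded coefficients force normality

Let $A$ be nonderogatory. A *limit chain* of $A$ is a chain $\{0\}=\mathcal L_0\subset\mathcal L_1\subset\dots\subset\mathcal L_N$ that is a limit of Krylov chains $(\mathcal K_j(v))_j$ of cyclic vectors. The set of limit chains is closed.

LEMMA 3.1. *Let $A$ be nonderogatory.*

*1) Let $x$ be an eigenvector and $A'$ the compression of $A$ to $x^\perp$. If $(\mathcal L'_j)$ is a limit chain of $A'$, then the subspaces $\mathcal L_j=\mathbb Cx\oplus\mathcal L'_{j-1}$ form a limit chain of $A$.*

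*2) If $y\ne0$ and $0\le j<N$, then some limit chain has $y\perp\mathcal L_j$ and $y\not\perp\mathcal L_{j+1}$.*

*Proof of 1):* Let $Ax=\lambda x$, let $u$ be cyclic, and let $u'$ be its projection onto $x^\perp$. Then $u'$ is cyclic for $A'$, and such vectors $u'$ are dense in $x^\perp$. Put

$$\phi_\zeta(z)=\frac{\chi(z)-\chi(\zeta)}{z-\zeta},\qquad v^\zeta=\phi_\zeta(A)u.$$

For $\zeta\notin\Sigma(A)$ we have $v^\zeta=-\chi(\zeta)(A-\zeta I)^{-1}u$. So $v^\zeta$ is cyclic, and $\mathcal K_j(v^\zeta)=\mathbb Cv^\zeta+\mathcal K_{j-1}(u)$.

As $\zeta\to\lambda$, the vector $v^\zeta$ tends to $\phi_\lambda(A)u$. This is a multiple of $x$, and it lies outside $\mathcal K_{N-1}(u)$. Hence $\mathcal K_j(v^\zeta)\to\mathbb Cx\oplus\mathcal K_{j-1}(u',A')$. The claim follows by taking closures.

*Proof of 2):* We use induction on $j$. For $j=0$, take any cyclic $v\not\perp y$. Let $j\ge1$. If an eigenvector $x$ is orthogonal to $y$, apply the induction hypothesis to $A'$ and use 1).

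Otherwise $y$ is cyclic for $A^*$. Then $\mathcal K_j(y,A^*)$ contains neither $(A^*)^jy$ nor an eigenvector of $A^*$. Its orthogonal complement is therefore contained neither in $((A^*)^jy)^\perp$ nor in any of the finitely many invariant hyperplanes of $A$. A vector $v$ in this complement that avoids all these hyperplanes is cyclic, and its Krylov chain has the required property. ∎

LEMMA 3.2. *If $d(A)\ge M+3$ and $\Gamma_{\ell,m}(A)<\infty$, then $A$ is normal.*

*Proof.* First let $A$ be nonderogatory. Suppose that $Ax=\lambda x$ and $y=A^*x-\bar\lambda x\ne0$. Then $y\perp x$. Apply part 2) of Lemma 3.1 to $A'$ with $j=M$, and then part 1). We obtain a limit chain with

$$\mathcal L_1=\mathbb Cx,\qquad y\perp\mathcal L_{M+1},\qquad y\not\perp\mathcal L_{M+2}.$$

Scale the approximating cyclic vectors so that $v\to x$. The vector $w=(A^*-\bar\lambda I)v$ belongs to $\mathcal S_{M+1}v$ and tends to $y$. So $P_{M+1}w\to0$, while $P_{M+2}w$ has a nonzero limit. Thus $t_{M+1}(v)\to1$, and $M+1\le N-2$. This contradicts $\Gamma_{\ell,m}(A)<\infty$. Every eigenvector of $A$ is therefore an eigenvector of $A^*$, and $A$ is normal.

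In general, this shows that the restriction of $A$ to any $\mathcal K(v)$ with $d(v)=d(A)$ is normal. So $\chi$ has simple zeros. Two eigenvectors with different eigenvalues lie in a common subspace of this kind, and hence are orthogonal. ∎

### 3.2 The exact bound

THEOREM 3.1. *If $d(A)\ge\ell+m+3$, then*

$$\Gamma_{\ell,m}(A)=\bigl(1-\tau_{\ell,m}(A)^2\bigr)^{-1/2}.$$

*In particular, the coefficients are bounded over all starting vectors if and only if (2) holds with $q(A)+q(A)^*$ positive definite.*

*Proof.* Write $\tau=\tau_{\ell,m}(A)$, and let $t$ be the supremum of $t_i(v)$ over all $v$ and $i\le d(v)-2$. By Lemma 2.1 we must show that $t=\tau$.

*Proof that $t\le\tau$.* We may assume $\tau<1$. Let $(p,q)$ attain $\tau$. Then $q(A)$ is invertible, so $A^*$ commutes with $A$. For $w=(A^*f(A)-h(A))v\in\mathcal S_iv$ we obtain

$$q(A)w=(pf-qh)(A)v\in\mathcal K_i(v).$$

Hence $\|w-P_iw\|\le\|w-q(A)w\|\le\tau\|w\|$, and so

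$$|\langle w,v_i\rangle|^2\le\|w-P_iw\|^2\le\frac{\tau^2}{1-\tau^2}\|P_iw\|^2 .$$

This is (4) with the constant $\tau$.

*Proof that $\tau\le t$.* We may assume $t<1$. By Lemma 3.2, $A$ is normal. If $d(v)<d(A)$, then (4) holds with the constant $t$ also for $i=d(v)-1$. This follows by approximating $v$ with vectors of grade $d(A)$.

Let $\Lambda\subset\Sigma(A)$ consist of $n=d(A)-1$ eigenvalues, and put $\omega(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$. Regard polynomials as functions on $\Lambda$, and let

$$\mathcal Q_\Lambda=\{q\in\mathcal P_m:\ \bar zq\in\mathcal P_\ell\text{ on }\Lambda\}.$$

Under the pairing $\sum_\Lambda\rho(\lambda)g(\lambda)$, the annihilator of $\mathcal P_k$ is $\mathcal P_{n-k-2}/\omega'$. So the annihilator of $\mathcal Q_\Lambda$ consists of the functions

$$\rho=e/\omega',\qquad e=\bar zf-h,\quad f\in\mathcal P_{n-\ell-2},\quad h\in\mathcal P_{n-m-2}.$$

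These pairs $(f,h)$ are exactly the ones that define $\mathcal S_{n-1}$.

Choose unit eigenvectors $x_\lambda$ and weights $\mu_\lambda>0$, and put $v=\sum_\Lambda\sqrt{\mu_\lambda}\,x_\lambda$. Then $v_{n-1}$ is proportional to $\sum_\Lambda x_\lambda/(\sqrt{\mu_\lambda}\,\overline{\omega'(\lambda)})$. Inequality (4) at step $n-1$ becomes

$$\Bigl|\sum_\Lambda\rho\Bigr|\le t\,\Bigl(\sum_\Lambda\mu|e|^2\Bigr)^{1/2}\Bigl(\sum_\Lambda\frac1{\mu|\omega'|^2}\Bigr)^{1/2}.$$

Take $1/\mu=|\omega'|^2(|\rho|+\varepsilon)$ and let $\varepsilon\to0$. This gives $|\sum\rho|\le t\sum|\rho|$. By the Hahn–Banach theorem there is a pair $(p,q)\in\mathcal P_\ell\times\mathcal P_m$ with

$$\bar zq=p\quad\text{and}\quad|1-q|\le t\qquad\text{on }\Lambda. \tag{5}$$

It remains to pass from the subsets $\Lambda$ to $\Sigma(A)$. Two of the subsets share at least $\ell+m+1$ points. Their pairs $(p,q)$ and $(\tilde p,\tilde q)$ therefore satisfy $p\tilde q=\tilde pq$. So all the pairs have the form $g\cdot(p_0,q_0)$, with fixed coprime polynomials $p_0,q_0$ and

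$$g\in\mathcal P_s,\qquad s=\min(\ell-\deg p_0,\ m-\deg q_0).$$

Since $q$ has no zero in $\Lambda$, we have $p_0/q_0=\bar z$ on all of $\Sigma(A)$. This quotient is not constant, so $2s\le\ell+m-1$.

Consider the convex sets $\{g\in\mathcal P_s:|1-q_0(\lambda)g(\lambda)|\le t\}$, for $\lambda\in\Sigma(A)$. They lie in a real space of dimension $2s+2$. Since $2s+3\le n$, any $2s+3$ of them meet, by (5). Helly's theorem gives a common point $g$. Then $q_0g\in\mathcal Q$ and $\|I-(q_0g)(A)\|\le t$.

Finally, $\|I-q(A)\|<1$ implies $q(A)+q(A)^*>0$. Conversely, the latter implies $\|I-\varepsilon q(A)\|<1$ for small $\varepsilon>0$. ∎

REMARK 3.1. For $m=0$ the only values of $\Gamma_{\ell,0}(A)$ are $1$ and $\infty$. Theorem 3.1 is then the theorem of [8], with the same threshold $d(A)\ge\ell+3$. Passing to degenerate starting vectors is also an idea of [8]. The duality argument is modeled on the analysis of worst-case GMRES for normal matrices [10], [15].

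## 4 Recursions that never break down

### 4.1 The criterion and its sufficiency

Here $q(A)$ may be singular. We first record what (2) then implies.

LEMMA 4.1. *Suppose that (2) holds, and let $\delta=\gcd(q,\chi)$. Then $\mathcal H_0=\operatorname{ran}q(A)$ and $\mathcal H_1=\ker q(A)$ are invariant under $A$ and are orthogonal complements. On $\mathcal H_1$ the minimal polynomial of $A$ is $\delta$, and $\delta$ divides $p$. On $\mathcal H_0$ the matrix $A$ is normal. Its eigenvalues there are the zeros of $\chi/\delta$, and they satisfy $q(\lambda)\neq0$ and $\bar\lambda=p(\lambda)/q(\lambda)$.*

*Proof.* We have $\mathcal H_1=\ker\delta(A)$, on which the minimal polynomial is $\delta$. By (2), $p(A)$ vanishes there, so $\delta$ divides $p$. Hence $A^*\mathcal H_0=\operatorname{ran}p(A)\subset\operatorname{ran}\delta(A)=\mathcal H_0$, and $\mathcal H_0$ reduces $A$.

Now $q(A)$ maps $\mathcal H_0^\perp$ into $\mathcal H_0\cap\mathcal H_0^\perp=\{0\}$. Counting dimensions gives $\mathcal H_1=\mathcal H_0^\perp$. On $\mathcal H_0$ the minimal polynomial is $\chi/\delta$, the matrix $q(A)$ is invertible, and $A^*=p(A)q(A)^{-1}$. ∎

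Khavinson and Neumann [13] proved that $r(z)=\bar z$ has at most $5n-5$ solutions if $r$ is rational of degree $n\ge2$. Its use for (2) goes back to Liesen [14]. We need the following consequence.

LEMMA 4.2. *Let $M\ge1$, and let $r$ be rational of degree at most $M$.*

*If $r(z)=\bar z$ has at least $5M$ solutions, then $r$ has degree one and the solutions lie on a line or a circle.*

*Proof.* By [13] the degree is at most one, and $r$ is not constant. So $z\mapsto\overline{r(z)}$ is an anti-Möbius map with three fixed points. It is the reflection in the line or circle through them. ∎

THEOREM 4.1. *Let $M\ge1$ and $d(A)>8M$. The following are equivalent.*

*1) No starting vector with $d(v)=d(A)$ causes a breakdown.*

*2) No starting vector with $d(v)\ge5m$ causes a breakdown.*

*3) For some $q\in\mathcal Q$, the matrix $q(A)+q(A)^*$ is positive semidefinite and nonzero.*

*If, in 3), $\operatorname{Re}q(\lambda)>0$ for every eigenvalue with $q(\lambda)\ne0$, then no starting vector at all causes a breakdown.*

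Clearly 2) implies 1). We prove here that 3) implies 2), together with the last assertion. The remaining implication is proved in Section 4.2.

*Proof that 3) implies 2).* By Lemma 4.1, $A$ has at least $d(A)-m\ge5M$ distinct eigenvalues on $\mathcal H_0$. By Lemma 4.2 they lie on a line or a circle. Also $p\neq0$, so $\deg\delta\le\min(\ell,m)$.

Let $Z$ be the set of these eigenvalues at which $\operatorname{Re}q=0$, and let $\mathcal H_Z$ be the sum of their eigenspaces. The function $\operatorname{Re}q$ does not vanish identically on the line or circle, so $|Z|\le2m$.

Suppose that step $i$ breaks down, and let $w=(A^*f(A)-h(A))v$ be as in Lemma 2.1. Then $i>\ell$, since otherwise $\mathcal S_iv\subset\mathcal K_i(v)$. Put $F=pf-qh\in\mathcal P_{i-1}$. Checking on $\mathcal H_0$ and $\mathcal H_1$ separately gives

$$q(A)w=F(A)v\in\mathcal K_i(v).$$

Thus $\langle q(A)w,w\rangle=0$, and semidefiniteness gives $w\in\mathcal H_1\oplus\mathcal H_Z$.

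This subspace reduces $A$, and the minimal polynomial of $A$ on it has degree $\deg\delta+|Z|$. The numbers $\langle A^jv,w\rangle$ vanish for $j<i$ but not for $j=i$. Hence $i<\deg\delta+|Z|$.

If $w$ were in $\mathcal H_1$, the same argument would give $i<\deg\delta\le\ell$, which is false. So $Z$ is not empty, which proves the last assertion of the theorem. Moreover $q(A)w\neq 0$, so $F\ne0$. The polynomial $F(z)\prod_{\lambda\in Z}(z-\lambda)$ annihilates $v$, and therefore

$$d(v)\le i-1+|Z|\le\deg\delta+2|Z|-2<5m.\qquad∎$$

### 4.2 Necessary conditions

*Proof that 1) implies 3).* In Steps 1 to 4 we assume that $A$ is nonderogatory, so that $N=d(A)>8M$.

**Step 1: an identity up to low rank.** Let $i=\ell+m+1$. By Theorem 2.1, $\dim\mathcal S_iv\le i$ for all $v$. The pairs $(f,h)$ defining $\mathcal S_i$ form a space of dimension $i+1$. So for every $v$, some nonzero pair gives a matrix $E=A^*f(A)-h(A)$ with $Ev=0$.

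Call $v$ *regular* if it is cyclic and $\dim\mathcal S_iv$ is maximal. Regular vectors are dense. If $v$ is regular, $E\in\mathcal S_i$ and $Ev=0$, then

$$\operatorname{ran}E\subset\mathcal S_iv,\qquad\text{and so}\qquad\operatorname{rank}E\le\ell+m+1. \tag{6}$$

Indeed, $\mathcal S_i(v+\varepsilon x)$ contains $Ex$ and vectors close to a basis of $\mathcal S_iv$. Maximality then forces $Ex\in\mathcal S_iv$. This is a standard argument for locally linearly dependent operators [1], [6].

Fix a regular $v$ and such a pair. Then $f\ne0$, because $v$ is cyclic. Also $h\ne0$, because $\operatorname{rank}A^*f(A)\ge N-1-m>\ell+m+1$. Write $(f,h)=g\cdot(q_0,p_0)$ with $q_0,p_0$ coprime, and put

$$Q=A^*q_0(A)-p_0(A),\qquad s=\min(\ell-\deg p_0,\ m-\deg q_0).$$

Since $Qg(A)=E$ and $\deg g\le s$, we have $\operatorname{rank}Q\le\ell+m+1+s$.

Now let $i\ge\ell+m+1$ be arbitrary, and put $k=i-\ell-m+s$. To a pair $(f,h)$ defining $E\in\mathcal S_i$ we attach $F=p_0f-q_0h\in\mathcal P_{i-s-1}$. Then

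$$Eq_0(A)=Qf(A)+F(A). \tag{7}$$

The kernel of $(f,h)\mapsto F$ consists of the pairs $g\cdot(q_0,p_0)$ with $g\in\mathcal P_{k-1}$. Counting dimensions, we obtain:

$$\text{every }F\in\mathcal P_{i-s-1}\text{ occurs,}\qquad\text{and}\qquad Q\mathcal K_k(v)\subset\mathcal S_iv\ \text{ for all }v. \tag{8}$$

Return to $i=\ell+m+1$. Take any regular $v$ and a nonzero pair with $Ev=0$. If $F\ne0$, then (6) and (7) give

$$N-(\ell+m-s)\le\operatorname{rank}F(A)\le2(\ell+m+1)+s.$$

This means $N\le6M+2$, which is false. So $F=0$, and $Qg(A)v=0$ for some nonzero $g\in\mathcal P_s$. Thus $\dim Q\mathcal K_{s+1}(v)\le s$ for regular $v$, and hence for all $v$. Lemma 2.2 with $\mathcal W=\operatorname{ran}Q^*$ gives

$$\operatorname{rank}Q\le s.$$

**Step 2: the range of $Q$ lies in a small invariant subspace.** Let $\mathcal H_1$ be the smallest $A^*$-invariant subspace containing $\operatorname{ran}Q$, and let $c=\dim\mathcal H_1$. There are finitely many invariant subspaces, so one vector $y\in\operatorname{ran}Q$ generates $\mathcal H_1$. We claim that

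$$c\le\ell+2m+1. \tag{9}$$

Put $i=\ell+2m+1\le N-2$, so that $k=m+s+1$, and suppose that $c>i$. Then $\mathcal K_i(y,A^*)$ contains neither $(A^*)^iy$ nor an eigenvector of $A^*$. As in Lemma 3.1, there is a cyclic vector $\hat v$ with $y\perp\mathcal K_i(\hat v)$ and $y\not\perp\mathcal K_{i+1}(\hat v)$.

Near $\hat v$ we have $v_j=\psi_j(A)v$, where $\psi_j$ has degree $j$ and depends smoothly on $v$. Consider the equations

$$\langle v_j,y\rangle=0,\qquad i-m\le j<i. \tag{10}$$

Since $y\perp\mathcal K_i(\hat v)$, the variation of $\psi_j$ does not contribute to their differentials at $\hat v$. These differentials are $x\mapsto\langle\psi_j(A)x,y\rangle$, which are independent complex linear functionals. So (10) defines a real submanifold of codimension $2m$ near $\hat v$.

Suppose that $v$ is cyclic and $Q\mathcal K_k(v)\ne\operatorname{ran}Q$. Then $v\perp\mathcal K_k(y',A^*)$ for some nonzero $y'\in\operatorname{ran}Q^*$. This Krylov subspace has dimension $k$, since otherwise it would be invariant and $v$ would not be cyclic. Such vectors $v$ therefore form a set of complex codimension at least $k-(s-1)>m$.

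Consequently some cyclic $v$ near $\hat v$ satisfies (10), $\langle v_i,y\rangle\ne0$, and $y\in Q\mathcal K_k(v)$. By (8), the vector $w=y-P_{i-m}y$ belongs to $\mathcal S_iv$. It is orthogonal to $\mathcal K_i(v)$ but not to $v_i$. This is a breakdown, and (9) follows.

**Step 3: the matrix splits.** The subspace $\mathcal H_0=\mathcal H_1^\perp$ is $A$-invariant and orthogonal to $\operatorname{ran}Q$. So the restriction $A_0$ of $A$ to $\mathcal H_0$ satisfies $A_0^*q_0(A_0)=p_0(A_0)$. Since $p_0$ and $q_0$ are coprime, Lemma 4.1 shows that $q_0(A_0)$ is invertible and $A_0$ is normal. Its spectrum $\Lambda$ has $N-c\ge5M$ points, by (9). By Lemma 4.2, $p_0/q_0$ has degree one.

Let $x\in\mathcal H_0$ be an eigenvector with eigenvalue $\lambda$. The equation $Q^*x=0$ reads

$$\bigl[(\bar\lambda q_0-p_0)(A)\bigr]^*x=0.$$

The polynomial $\bar\lambda q_0-p_0$ is nonzero, has degree at most one, and vanishes at $\lambda$. Hence $A^*x=\bar\lambda x$.

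Thus $A=A_0\oplus A_1$ orthogonally, and $Q$ vanishes on $\mathcal H_0$. The minimal polynomials $\chi_0,\chi_1$ of $A_0,A_1$ are coprime, and $\deg\chi_1=c$. It follows that

$$q_0\chi_1g\in\mathcal Q\qquad\text{for every }g\in\mathcal P_{s-c}. \tag{11}$$

**Step 4: positivity.** Suppose that no polynomial in (11) satisfies 3). This includes the case $c>s$. Stiemke's theorem says that a subspace of $\mathbb R^n$ containing no nonzero nonnegative vector is orthogonal to a strictly positive vector. So there are weights $\nu_\lambda>0$ with

$$\sum_{\lambda\in\Lambda}\nu_\lambda\,(q_0\chi_1g)(\lambda)=0\qquad\text{for all }g\in\mathcal P_{s-c}.$$

These weights form an open cone in a real space of dimension at least $N-c-2\max(s-c+1,0)\ge3$. Define the polynomial $R$ by

$$\frac{R(z)}{\chi_0(z)}=\sum_{\lambda\in\Lambda}\frac{\nu_\lambda(q_0\chi_1)(\lambda)}{z-\lambda}.$$

Then $R$ has no zero in $\Lambda$, and expansion at infinity gives $\deg R\le N-s-2$.

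The map $\nu\mapsto R$ is real linear and injective. The polynomials of degree less than $N$ whose zeros are all zeros of $\chi_1$ fill finitely many complex lines. We can therefore choose $\nu$ so that

$$R(z)=(z-\zeta)F(z),\qquad\zeta\notin\Sigma(A).$$

Put $i=N-2$. Then $F\in\mathcal P_{i-s-1}$, and by (8) it is attached to some $E\in\mathcal S_i$. By (7), $E=F(A_0)q_0(A_0)^{-1}$ on $\mathcal H_0$. With unit eigenvectors $x_\lambda$, put

$$a=\sum_{\lambda\in\Lambda}\sqrt{\nu_\lambda}\,\Bigl|\frac{q_0(\lambda)}{F(\lambda)}\Bigr|\,x_\lambda .$$

For every polynomial $G$,

$$\langle G(A)a,Ea\rangle=\sum_{\lambda\in\Lambda}\frac{\nu_\lambda q_0(\lambda)G(\lambda)}{F(\lambda)}=\sum_{\lambda\in\Lambda}\operatorname*{Res}_{z=\lambda}\frac{(z-\zeta)G(z)}{\chi(z)}. \tag{12}$$

Let $L(G)$ be the sum of the residues of the same function at the zeros of $\chi_1$. This is a functional on $\mathbb C[z]/(\chi_1)$. Since $\chi_1(\zeta)\ne0$, it vanishes on no nonzero ideal.

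The vector $y$ is cyclic for $A_1^*$. So $x\mapsto(G\mapsto\langle G(A)x,y\rangle)$ is an isomorphism from $\mathcal H_1$ onto the dual of $\mathbb C[z]/(\chi_1)$. The preimage of $L$ is cyclic for $A_1$. By the implicit function theorem, for small $\varepsilon>0$ there is a vector $x\in\mathcal H_1$, cyclic for $A_1$, with

$$\langle G(A)x,y\rangle+\varepsilon^2\langle G(A)x,Ex\rangle=L(G)\qquad\text{for all }G. \tag{13}$$

(If $c=0$, take $x=y=0$.) Now put

$$v=a+\varepsilon x,\qquad w=Ev+y/\varepsilon .$$

The vector $v$ is cyclic. We have $k\ge6M-1\ge c$, so $Q\mathcal K_k(v)=Q\mathcal H_1=\operatorname{ran}Q$. By (8), $w\in\mathcal S_iv$.

Adding (12) and (13), we see that $\langle G(A)v,w\rangle$ is the sum of all residues of $(z-\zeta)G/\chi$. This sum is $0$ for $\deg G\le N-3$, and it is $1$ for $G=z^{N-2}$. So step $N-2$ breaks down, a contradiction. This proves 3) for nonderogatory matrices.

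**Step 5: the general case.** For every $v$ of grade $d(A)$, the restriction $A_v$ of $A$ to $\mathcal K(v)$ satisfies 1). So it satisfies 3) with some pair $(p,q)$.

All these restrictions have the minimal polynomial $\chi$. By Lemma 4.1, a pair that works for one $v$ also works for every $v$ that yields the same divisor $\delta=\gcd(q,\chi)$. Finitely many pairs therefore suffice for all $v$.

For each such $v$, one of the corresponding forms

$$\langle(A^*q(A)-p(A))v,v\rangle$$

vanishes. The product of these forms is a polynomial in $v,\bar v$ that vanishes on a dense set. So one of them vanishes identically, and its pair satisfies (2) for $A$. By Lemma 4.1, the sign of $q(A)+q(A)^*$ is determined by the values of $q$ on $\Sigma(A)=\Sigma(A_v)$. This gives 3). ∎

## 5 Shifted unitary matrices and low rank perturbations

### 5.1 Shifted unitary matrices

COROLLARY 5.1. *Let $A=\rho U+\xi I$, with $U$ unitary and $\rho\neq0$. Let $\ell\ge m\ge1$ and $d(A)\ge\ell+m+3$. Let $\theta$ be the length of the longest open arc of the unit circle that contains no eigenvalue of $U$. Then*

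*1) $\tau_{\ell,m}(A)=\min\{\|\psi(U)\|:\psi\in\mathcal P_m,\ \psi(0)=1\}$;*

*2) if $(m+1)\theta>2\pi$, then $\Gamma_{\ell,m}(A)<\infty$;*

*3) if $m\theta<2$ and $d(A)>8\ell$, then some starting vector of grade $d(A)$ causes a breakdown;*

*4) $\Gamma_{\ell,1}(A)=1/|\cos(\theta/2)|$ if $\theta>\pi$, and $\Gamma_{\ell,1}(A)=\infty$ otherwise.*

*Proof of 1):* On $\Sigma(A)$ we have $\bar z=\bar\xi+|\rho|^2/(z-\xi)$. Since $d(A)>\ell+1$, any pair in (2) has this quotient. Hence $\mathcal Q=\{q\in\mathcal P_m:q(\xi)=0\}$.

As a result, the real parts of the elements of $\mathcal Q$ on the circle are exactly the real trigonometric polynomials of degree at most $m$ with mean zero.

*Proof of 2):* Rotate $U$ so that the gap is centered at $x=0$. We use the classical extremal trigonometric polynomial

$$T(x)=\frac{1+\cos(m+1)x}{\cos\frac{\pi}{m+1}-\cos x}.$$

It has degree $m$, and it is nonnegative for $\pi/(m+1)\le|x|\le\pi$. It vanishes at the $m+1$ equally spaced points $(2j+1)\pi/(m+1)$, so its mean is zero. For a suitable small $\varepsilon$, the function $T(x)+T(x-\varepsilon)$ is strictly positive on the spectrum. Now apply Theorem 3.1.

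*Proof of 3):* Otherwise Theorem 4.1 gives a nonzero $T$ of degree at most $m$, with mean zero, that is nonnegative on the spectrum. Each component $J$ of $\{T<0\}$ has length at most $\theta$, and $T$ vanishes at its ends. Two integrations by parts give $\int_J|T|\le(\theta^2/8)\int_J|T''|$.

Sum over $J$ and use Bernstein's inequality $\|T''\|_{L^1}\le m^2\|T\|_{L^1}$. We obtain $\tfrac12\|T\|_{L^1}\le(m\theta)^2\|T\|_{L^1}/8$, that is, $m\theta\ge2$.

*Proof of 4):* If $\theta\le\pi$, then $0$ is in the convex hull of $\Sigma(U)$, and $\tau_{\ell,1}(A)=1$. Otherwise the smallest arc containing $\Sigma(U)$ has half-angle $\alpha=\pi-\theta/2<\pi/2$. Center it at $1$. The polynomial $1-z\cos\alpha$ has modulus at most $\sin\alpha$ on this arc, and it is optimal already for the two endpoints. So $\tau_{\ell,1}(A)=\sin\alpha$. ∎

The quantity in 1) is the worst-case residual reduction of $m$ steps of GMRES for the unshifted matrix $U$ [10]. In particular, the worst-case size of the coefficients does not depend on the shift.

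### 5.2 Low rank perturbations

COROLLARY 5.2. *1) If $A$ is not normal and $d(A)\ge M+3$, then $\Gamma_{\ell,m}(A)=\infty$.*

*2) If $A$ and $A^*$ have no common eigenvector and $d(A)>8M\ge8$, then some starting vector of grade $d(A)$ causes a breakdown.*

*Proof.* Part 1) is Lemma 3.2. In part 2), Lemma 4.1 shows that $q(A)=0$ for every $q\in\mathcal Q$. So condition 3) of Theorem 4.1 fails. ∎

For example, let $A=H+\imath uu^*$, where $\imath^2=-1$, $H$ is Hermitian, $u$ is cyclic for $H$, and $N>16$. By [2, Theorem 4.2] and Theorem 2.1, the $(2,1)$ recursion works for almost every starting vector.

The vector $u$ is also cyclic for $A$, so $d(A)=N$. A common eigenvector of $A$ and $A^*$ would be an eigenvector of both $H$ and $uu^*$, which is impossible. Hence every $(\ell,m)$ recursion with $1\le M<N/8$ breaks down for some starting vector. Lengthening the recursion within this range does not help.

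REMARK 5.1. Theorems 3.1 and 4.1 describe different classes. Let $A=H\oplus(\imath)$, with $H$ Hermitian and $d(A)>16$. The polynomial $q(z)=1+\imath z$ vanishes at $\imath$ and has real part $1$ on the real line. Taking $p=zq$, we see that the $(2,1)$ recursion never breaks down. However, every pair in (2) with $(\ell,m)=(2,1)$ has $p=zq$, and hence $q(\imath)=0$. So $\tau_{2,1}(A)=1$, and the coefficients are unbounded.

## 6 Conclusion

For a single $(\ell,m)$ recursion to work for every starting vector, a low rank condition is not enough. When $d(A)\ge\ell+m+3$, the coefficients are bounded exactly if $A^\dagger q(A)=p(A)$ with $q(A)$ positive real, and (3) gives the best bound. When $d(A)>8\max(\ell,m)\ge8$, freedom from breakdown at all vectors of maximal grade is equivalent to the semidefinite form of this condition. For other matrices in these ranges, large coefficients or breakdown cannot be excluded within (1). This is a reason to prefer the coupled recursions of [3] and [4].

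Some questions remain open. We do not claim that the constant $8$ in Theorem 4.1 is optimal. Suppose that condition 3) holds, but only with $q(\lambda)$ purely imaginary and nonzero at some eigenvalue. In this borderline case we have not decided which starting vectors of grade less than $5m$ cause a breakdown. Finally, (3) bounds the coefficients in exact arithmetic, and it does not describe how rounding errors propagate through (1).

## References

[1] S. A. Amitsur, *Generalized polynomial identities and pivotal monomials*, Trans. Amer. Math. Soc., 114 (1965), pp. 210–226.

[2] T. L. Barth and T. A. Manteuffel, *Conjugate gradient algorithms using multiple recursions*, in Linear and Nonlinear Conjugate Gradient-Related Methods, L. Adams and J. L. Nazareth, eds., SIAM, Philadelphia, 1996.

[3] T. Barth and T. Manteuffel, *Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 768–796.

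[4] B. Beckermann, C. Mertens and R. Vandebril, *On a fast Arnoldi method for BML-matrices*, arXiv:1702.00671, 2017.

[5] T. Bella, V. Olshevsky and P. Zhlobich, *Classifications of recurrence relations via subclasses of (H,m)-quasiseparable matrices*, in Numerical Linear Algebra in Signals, Systems and Control, Springer, 2011.

[6] M. Brešar and P. Šemrl, *On locally linearly dependent operators and derivations*, Trans. Amer. Math. Soc., 351 (1999), pp. 1257–1275.

[7] V. Faber, J. Liesen and P. Tichý, *The Faber–Manteuffel theorem for linear operators*, SIAM J. Numer. Anal., 46 (2008), pp. 1323–1337.

[8] V. Faber and T. A. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[9] W. B. Gragg, *Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle*, J. Comput. Appl. Math., 46 (1993), pp. 183–198.

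[10] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[11] C. F. Jagels and L. Reichel, *A fast minimal residual algorithm for shifted unitary matrices*, Numer. Linear Algebra Appl., 1 (1994), pp. 555–570.

[12] W. D. Joubert, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[13] D. Khavinson and G. Neumann, *On the number of zeros of certain rational harmonic functions*, Proc. Amer. Math. Soc., 134 (2006), pp. 1077–1085.

[14] J. Liesen, *When is the adjoint of a matrix a low degree rational function in the matrix?*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1171–1180.

[15] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.
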